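# Agreement of Skewness and Kurtosis Projection Pursuit on Planes: A Converse to the Skew-t Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the multivariate skew-t model, and in each of its linear images, one direction maximizes both skewness and kurtosis. This paper asks which other distributions behave in this way. We consider any random vector of dimension at least three, with finite fourth moments and nonsingular covariance, for which neither index is constant. If the two indices share a maximizer on a random plane with positive probability, then the standardized third and fourth cumulants are symmetric about a common axis. They share a maximizer on every plane in exactly two cases, exemplified by the skew-t and the $2\times2$ Wishart distributions. Approximate agreement on all planes implies approximate axial symmetry, with a bound that does not depend on the dimension. A parallel converse is proved for the singular vector method of skewness maximization. Finally, if the most skewed direction is unique and every plane has a greatest projection in the convex transform order, then the whole standardized distribution is axially symmetric.

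**Keywords:** skewness; kurtosis; projection pursuit; skew-t distribution; axial symmetry; characterization

## 1. Introduction

Projection pursuit (PP) summarizes a random vector by the linear combination that maximizes an index of non-normality [1]. Skewness and kurtosis are the classical indices [2]. They usually select different combinations, so the summary depends on a choice made by the analyst.

Arevalillo and Navarro [3] showed that this choice is immaterial under the skew-t (ST) distribution with more than four degrees of freedom, where the shape vector maximizes both indices. They used this direction to summarize groups of genes. Their theorem extends one of Loperfido [4] for the skew-normal distribution. Related results cover skewness under the ST and other scale mixtures of skew-normal distributions [5,6], two-group normal mixtures [7,8] and, recently, both indices under normal variance-mean mixtures [9]. Each of these works starts from a model with a distinguished vector and gives conditions under which PP finds it.

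This paper studies the reverse implication, which does not seem to have been considered: can the two indices keep agreeing when no such vector exists? We assume no model, only dimension at least three, four moments, a nonsingular covariance matrix and non-constant indices. We prove that agreement on a set of planes of positive measure already forces both indices to be functions of the angle to a single axis.

Symmetry has been deduced from projections under other hypotheses, such as linear regressions [10], many directions of symmetry [11], and rotationally symmetric planar projections of a convex body [12]. Our hypothesis concerns only the location of two maxima. The proof combines Lüroth's theorem with the fact that the orders three and four are coprime.

Section 2 fixes the notation and gives a motivating example. Section 3 states the results, Section 4 applies them to specific models and examines the assumptions, and Section 5 concludes. The proofs are collected in Appendix A.

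## 2. Background and Motivation

### 2.1. Projection Indices, Planes and Axes

Throughout, $X$ is a random vector in $\mathbb R^p$, $p\ge3$, with mean $\mu$, nonsingular covariance matrix $\Sigma$ and finite fourth moments. Put $U=\Sigma^{-1/2}(X-\mu)$. For $c$ in the unit sphere $\mathbb S$ of $\mathbb R^p$, define

$$f(c)=E(c^\top U)^3,\qquad g(c)=E(c^\top U)^4-3 .$$

The skewness and kurtosis indices of [3] are $\gamma_1=f^2$ and $\gamma_2=g$. The functions $f$ and $g$ are restrictions to $\mathbb S$ of a cubic and a quartic form.

If $A$ is a $k\times p$ matrix of rank $k$, the standardized projections of $AX$ are the variables $c^\top U$ with $c$ a unit vector of $V=\Sigma^{1/2}A^\top\mathbb R^k$. Thus PP for a linear image of $X$ is PP on a subspace. A *plane* is a two-dimensional subspace. Sets of planes are measured by the rotation invariant probability, which has the same null sets as the law of $V$ when $A$ is $2\times p$ with independent standard normal entries.

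**Definition 1.** A nonzero subspace $V$ is *concordant* if some $c\in V\cap\mathbb S$ maximizes both $\gamma_1$ and $\gamma_2$ over $V\cap\mathbb S$.

If one index is constant, every subspace is trivially concordant. We exclude this by the condition

$$f\not\equiv0\quad\text{and}\quad g\text{ is not constant.}\tag{N}$$

**Definition 2.** A function on $\mathbb S$ is *axial*, with axis $e\in\mathbb S$, if it depends on $c$ only through $t=e^\top c$.

If $f$ and $g$ are axial with axis $e$, averaging their values at $te\pm\sqrt{1-t^2}\,v$, for a unit vector $v\perp e$, shows that

$$f(c)=P(t)=a_3t^3+a_1t,\qquad g(c)=Q(t)=a_4t^4+a_2t^2+a_0 .\tag{1}$$

### 2.2. Motivating Example

The ST family is closed under linear maps of full row rank [13]. Hence the theorem of [3] makes every subspace concordant. This is much stronger than agreement for the full vector, or even for every subset of its coordinates.

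To see the difference, take three independent standardized variables: $U_1$ exponential, $U_2$ normal, and $U_3$ gamma with shape parameter 6.

**Table 1.** Skewness and kurtosis of four projections.

| | $U_1$ | $U_2$ | $U_3$ | $(U_1+U_2)/\sqrt2$ |
|---|---|---|---|---|
| $\gamma_1$ | 4 | 0 | 2/3 | 1/2 |
| $\gamma_2$ | 6 | 0 | 1 | 3/2 |

Among combinations of independent variables with non-negative excess kurtosis, each index is maximized by the variable for which it is largest. By Table 1, all coordinate subspaces are concordant. However, for the pair formed by $U_3$ and $(U_1+U_2)/\sqrt2$, skewness selects the first variable and kurtosis the second.

Here $f$ has two strict local maxima that are not antipodal, so it is not axial. Theorem 1 will show that the indices therefore disagree on almost every plane.

## 3. Converse Results for Skewness-Kurtosis Projection Pursuit

### 3.1. Joint Maximization of Skewness and Kurtosis

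**Theorem 1.** *Let $p\ge3$ and assume (N).*

*(a) If the concordant planes have positive measure, then $f$ and $g$ are axial with a common axis. It is enough that each plane in a set of positive measure contain a unit vector $c$, with $f(c)\ne0$, at which both $f$ and $g$ are stationary along the unit circle of that plane.*

*(b) Every plane is concordant if and only if every nonzero subspace is concordant. This happens if and only if (1) holds for some $e\in\mathbb S$ with one of the following:*

- ***Monotone case:*** $a_1\ge0$, $\;a_1+3a_3\ge0$, $\;a_2\ge0$ *and* $a_2+2a_4\ge0$.
- ***Conical case:*** $P(t)=\lambda(3t_0^2t-t^3)$ *and* $Q(t)=q_0-\lambda'(t^2-t_0^2)^2$, *where* $\lambda,\lambda'>0$, $q_0\in\mathbb R$ *and* $1/2\le t_0<1$.

**Proof of Theorem 1.** See Appendix A.2. □

Thus the agreement found in [3] requires a distinguished vector, namely $\Sigma^{-1/2}e$ in the original coordinates. If $f$ and $g$ have no common axis, the two summaries of a random bivariate projection differ with probability one. The second sentence of (a) extends this conclusion to local maxima and to kurtosis minimization.

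In the monotone case, $P$ and $Q$ increase strictly on $[0,1]$. On any subspace not orthogonal to $e$, both indices are then maximized only along the orthogonal projection of $e$. In statistical terms, the summary of a group of variables is the standardized best linear predictor of the global summary $e^\top U$. In the conical case, the global maximizers fill the set $|e^\top c|=t_0$.

### 3.2. Approximate Agreement

Under (N), put the indices on a common scale by setting

$$f_*=\frac{f}{\max f},\qquad g_*=\frac{g-\min g}{\max g-\min g}.$$

Define the *discordance*

$$\varepsilon=\max_{V}\ \min_{c\in V\cap\mathbb S}\Big\{\max_{V\cap\mathbb S}f_*-f_*(c)+\max_{V\cap\mathbb S}g_*-g_*(c)\Big\},\tag{2}$$

where $V$ runs over all planes. It is the worst loss incurred by using one direction for both indices. Since $f$ is odd and $g$ is even, $\varepsilon=0$ exactly when every plane is concordant.

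**Theorem 2.** *There are absolute constants $C,\theta>0$ with the following property. For every $p\ge3$ and every $X$ satisfying (N), there exist $e\in\mathbb S$ and polynomials $P,Q$ of the form given in (1) such that*

$$|f_*(c)-P(e^\top c)|+|g_*(c)-Q(e^\top c)|\le C\varepsilon^{\theta}\qquad\text{for all }c\in\mathbb S .$$

**Proof of Theorem 2.** See Appendix A.3. □

The constants do not depend on the number of variables, although the proof does not give their numerical values.

### 3.3. Computational Issues

Method 1 of [3] computes the maximal skewness direction as the dominant right singular vector of the third cumulant matrix. In general this vector is only a starting point for an iterative algorithm [14], but under the ST model it is the solution [3,15]. This coincidence also has a converse.

Write $T(x,y,z)=E[(x^\top U)(y^\top U)(z^\top U)]$. Let $b_1,\dots,b_k$ be an orthonormal basis of $V$. The right singular vectors of the third cumulant matrix of $(b_1^\top U,\dots,b_k^\top U)$ correspond to the eigenvectors of the symmetric form

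$$M_V(x,y)=\sum_{i,j=1}^kT(b_i,b_j,x)\,T(b_i,b_j,y),\qquad x,y\in V,$$

which does not depend on the basis. Call $V$ *exact* if some unit eigenvector for the largest eigenvalue of $M_V$ maximizes $\gamma_1$ on $V\cap\mathbb S$.

**Theorem 3.** *Let $p\ge3$ and $f\not\equiv0$.*

*(a) If the exact planes have positive measure, then $f$ is axial.*

*(b) Every plane is exact if and only if every nonzero subspace is exact. This happens if and only if $f$ is axial and $P$ is monotone on $[-1,1]$.*

**Proof of Theorem 3.** See Appendix A.4. □

This result uses only third moments.

### 3.4. Skewness Orderings

The previous hypotheses involve four moments, so they cannot determine the symmetry of the whole law. For that we require one direction to be optimal for a class of skewness indices.

Let $\mathcal H$ be the class of $C^3$ functions $h$ whose third derivative is non-negative and bounded. Each $h\in\mathcal H$ defines an index $Eh(c^\top U)$, and $h(y)=y^3$ gives $f$. These are test functions for the 3-convex order [16].

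Recall that $Y$ precedes $Y'$ in the convex transform order if $Y'$ is distributed as a strictly increasing convex function of $Y$. For standardized variables with finite third moments, the classical two-crossing argument then gives $Eh(Y)\le Eh(Y')$ for all $h\in\mathcal H$ [16–18].

**Theorem 4.** *Let $p\ge3$, assume (N), and suppose that $f$ has a unique maximizer $e$ on $\mathbb S$. Suppose that every plane $V$ contains a unit vector maximizing $Eh(c^\top U)$ over $V\cap\mathbb S$ for all $h\in\mathcal H$ simultaneously. Then $OU$ has the same law as $U$ for every orthogonal matrix $O$ with $Oe=e$.*

*The hypothesis on planes holds, in particular, if every plane has a greatest projection in the convex transform order.*

**Proof of Theorem 4.** See Appendix A.5. □

The conclusion is the rotational symmetry of the canonical form of the ST distribution [13]. A link between PP and convex transform orderings was proposed for study in [3]. Theorem 4 shows what such a link requires of the model.

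## 4. Application to Specific Models

### 4.1. The Monotone and Conical Cases

An ST vector with shape vector $\eta\neq0$ and $\nu>4$ degrees of freedom belongs to the monotone case, with $e\propto\Sigma^{1/2}\eta$ [3].

For a second example, let $U_1+1$ be standard exponential and let the other coordinates be standard normal, all independent. Then $P=2t^3$ and $Q=6t^4$. A projection has the law of $Y_t=tU_1+\sqrt{1-t^2}\,U_2$, and integration by parts gives

$$\frac{d}{dt}Eh(Y_t)=t^2E[(U_1+1)h'''(Y_t)]\ge0,\qquad h\in\mathcal H .$$

This vector therefore satisfies all the hypotheses of Theorem 4.

The conical case occurs for a $2\times2$ Wishart matrix $W$ with identity scale, viewed as a vector in $\mathbb R^3$. Directions are symmetric matrices $B$ with $\operatorname{tr}B^2=1$, and the $k$th cumulant of $\operatorname{tr}(BW)$ is a positive multiple of $\operatorname{tr}B^k$. With $t=\operatorname{tr}B/\sqrt2$,

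$$\operatorname{tr}B^3=\sqrt2\,\big(\tfrac32t-t^3\big),\qquad \operatorname{tr}B^4=1-2\big(t^2-\tfrac12\big)^2 .$$

Hence $t_0=1/\sqrt2$.

### 4.2. Normal Mixtures

Normal mixtures are a natural alternative to a single skewed population, and they are used in [3] to look for tumor subtypes. With two groups and a common covariance matrix, $f$ and $g$ are axial about Fisher's discriminant direction [7,8]. A third group in general position destroys this structure.

**Corollary 1.** *Let $X$ be a mixture, with positive weights, of $K$ normal distributions with a common nonsingular covariance matrix and affinely independent means, where $3\le K\le p$. Then almost every plane is neither concordant nor exact.*

**Proof of Corollary 1.** See Appendix A.6. □

Draw one random plane and compute both PP directions on it from an independent random sample. The sample indices converge uniformly on the unit circle, almost surely. Hence the angle between the two fitted lines tends to zero in the monotone case, while its lower limit is positive under the mixtures of Corollary 1.

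### 4.3. The Role of the Assumptions

Let $\phi_p(x;\Sigma)$ be the centered normal density. For any cubic form $f$ and quartic form $g$ with small enough coefficients,

$$\phi_p(x;I)+\Big[-\tfrac16f(\partial)+\tfrac1{24}g(\partial)\Big]\phi_p(x;I/2)\tag{3}$$

is a positive density. Integration by parts shows that it is standardized and has third and fourth cumulant forms $f$ and $g$. So every pair of forms occurs, up to a positive factor.

*Planes cannot be replaced by three-dimensional subspaces.* On $\mathbb R^4=\mathbb C^2$, take small multiples of $f=\operatorname{Re}(z_1^2\bar z_2)$ and $g=-(|z_1|^2-2|z_2|^2)^2$. The maximizers of $f$ form the curve

$$\big(\sqrt{2/3}\,\exp(is),\ \sqrt{1/3}\,\exp(2is)\big),\qquad 0\le s\le 2\pi,$$

and $g$ is also maximal there. Every linear functional has average zero along this curve, so every three-dimensional subspace meets it and is concordant. Yet $f$ is not axial, because the curve is connected and lies in no affine hyperplane.

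*The orders matter.* Replace $g(\partial)/24$ in (3) by $f(\partial)^2/720$. The sixth moment of $c^\top U$ becomes $15+f(c)^2$. It has the same maximizers as $\gamma_1$ on every subspace, whatever the cubic $f$.

*Theorem 4 needs non-constant kurtosis.* If $g=0$ in (3) and $Z$ is standard normal, then

$$Eh(c^\top U)=Eh(Z)+\tfrac16f(c)\,Eh'''(Z/\sqrt2).$$

On each plane, any maximizer of $f$ maximizes all these indices, again for an arbitrary cubic.

## 5. Concluding Remarks

In dimension at least three, and when neither index is constant, agreement of skewness and kurtosis PP on a non-negligible set of planes forces a common axis. Agreement on all planes, together with uniqueness of the most skewed direction, characterizes the monotone axial structure that the third and fourth cumulants have under the ST model.

Two quantitative problems remain open. One is the best exponent in Theorem 2. The other is the calibration, for finite samples, of the angle in Section 4.2 as a check on single-axis models.

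## Appendix A

Gradients of functions on $\mathbb S$ are taken along $\mathbb S$. The proofs of Theorems 1–3 use only that $f$ and $g$ are restrictions of a cubic and a quartic form.

### Appendix A.1. Auxiliary Results

We use the following standard facts on semialgebraic sets [19]. Such a set is a finite union of connected smooth semialgebraic submanifolds. Semialgebraic maps do not increase dimension. If a semialgebraic map has image of dimension at most $j$ and fibers of dimension at most $k$, its domain has dimension at most $j+k$. Since the planes form a manifold of dimension $2p-4$, we have:

**(D)** If the planes spanned by a semialgebraic set $\mathcal E$ of orthonormal pairs $(c,w)$ have positive measure, then $\dim\mathcal E\ge2p-4$.

Let $q=x_1^2+\dots+x_p^2$, and let $\mathcal A=\mathbb R[x]/(q-1)$ be the ring of polynomial functions on $\mathbb S$. The degree of a nonzero $F\in\mathcal A$ is the least degree of a polynomial representing it. The factoriality in the next lemma is classical [20]; we include its short proof.

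**Lemma A1.** *Let $p\ge3$ and let $F,G\in\mathcal A$ be nonzero.*

*(i) $\deg FG=\deg F+\deg G$ and $\deg(F^2+G^2)=2\max(\deg F,\deg G)$. In particular, the units of $\mathcal A$ are the nonzero constants.*

*(ii) $\mathcal A$ is a unique factorization domain whose fraction field is a rational function field $\mathbb R(y_1,\dots,y_{p-1})$.*

*(iii) If $F$, $G$ and their gradients vanish on a semialgebraic set $\mathcal M\subset\mathbb S$ of dimension at least $p-2$, then $m^2$ divides both $F$ and $G$ for some prime $m\in\mathcal A$.*

**Proof.** (i) A representative has least degree exactly when its leading form is not divisible by $q$. Since $p\ge3$, $q$ is irreducible over $\mathbb C$. This gives the first formula. The second is clear if the degrees differ. Otherwise, let $\bar F,\bar G$ be the leading forms of representatives of least degree. If $q$ divided $\bar F^2+\bar G^2$, it would divide one of $\bar F\pm i\bar G$, and hence both $\bar F$ and $\bar G$, which is impossible.

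(ii) The element $s=1-x_p$ is prime, since $\mathcal A/(s)=\mathbb R[x_1,\dots,x_{p-1}]/(x_1^2+\dots+x_{p-1}^2)$ is a domain. In the stereographic coordinates $y_i=x_i/s$,

$$\mathcal A[1/s]=\mathbb R\big[y_1,\dots,y_{p-1},(1+|y|^2)^{-1}\big],$$

which has unique factorization. By Nagata's criterion, a Noetherian domain has unique factorization if it does so after inverting one prime element.

(iii) Two coprime polynomials in $y$ have a common real zero set of dimension at most $p-3$. An irreducible polynomial is coprime to each of its nonzero partial derivatives. The prime $s$ vanishes at one point, and the other primes of $\mathcal A$ are irreducible polynomials in $y$ up to powers of $1+|y|^2$. Consequently, for a prime $m$, the set $\{m=0,\nabla m=0\}$ has dimension at most $p-3$. So does $\{m=0,H=0\}$ whenever $m$ does not divide $H$.

Some prime factor $m$ of $F$ vanishes on a subset $\mathcal M'\subset\mathcal M$ of dimension $p-2$. It follows that $m$ divides $G$. Write $F=mF_1$. On $\mathcal M'$ we have $0=\nabla F=F_1\nabla m$, so $F_1$ and $m$ vanish together on a set of dimension $p-2$. Hence $m$ divides $F_1$. The same argument applies to $G$. □

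The next lemma adapts to the sphere a classical result on polynomials in Euclidean space. It uses the Gordan–Igusa extension of Lüroth's theorem [21, Section 1.2]: a field between $\mathbb R$ and $\mathbb R(y_1,\dots,y_{p-1})$ of transcendence degree one over $\mathbb R$ is generated by one element.

**Lemma A2.** *Let $p\ge3$, and let $F,G\in\mathcal A$ be non-constant, with linearly dependent gradients on a nonempty open subset of $\mathbb S$. Then $F$ and $G$ are real polynomials in one element $H\in\mathcal A$.*

**Proof.** The $2\times2$ minors of the Jacobian of $(F,G)$ with respect to $y$ are rational functions vanishing on an open set, so they vanish identically. By the Jacobian criterion, $F$ and $G$ are algebraically dependent. Therefore $\mathbb R(F,G)=\mathbb R(H_1/H_2)$ with $H_1,H_2$ coprime in $\mathcal A$.

Write $F=N(H_1,H_2)/D(H_1,H_2)$, where $N,D$ are coprime real binary forms of the same positive degree. The ideal generated by $N$ and $D$ contains a power of each variable. So a prime dividing both $N(H_1,H_2)$ and $D(H_1,H_2)$ would divide $H_1$ and $H_2$, and no such prime exists. But $D(H_1,H_2)$ divides $N(H_1,H_2)$, because $F\in\mathcal A$. Hence $D(H_1,H_2)$ is a unit, and each real irreducible factor of $D$ takes a nonzero constant value at $(H_1,H_2)$.

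An irreducible quadratic factor is, up to sign, a sum of squares of two independent linear forms. By Lemma A1(i), it would make $H_1$ and $H_2$ constant. Thus $D$ has a linear factor. After an invertible linear change of $(H_1,H_2)$, which preserves the field, we may take $H_2=1$.

Apply the second paragraph to the pair $(H_1,1)$, first for $F$ and then for $G$. Both denominators are constant, so $H=H_1$ has the required property. □

### Appendix A.2. Proof of Theorem 1

**Part (a).** The planes on which $f$ vanishes identically form a null set. On any other concordant plane, a common maximizer $c$ has $f(c)\ne0$ and is stationary for $f$ and $g$. It therefore suffices to prove the second assertion.

By (D), the set of orthonormal pairs

$$\mathcal E=\{(c,w):\ f(c)\ne0,\ w^\top\nabla f(c)=w^\top\nabla g(c)=0\}$$

has dimension at least $2p-4$. For $j=0,1,2$, let $R_j$ be the set of $c$ with $f(c)\neq0$ at which the two gradients span a space of dimension $j$. The fiber of $\mathcal E$ over $c\in R_j$ is a sphere of dimension $p-2-j$, empty if this number is negative. Hence $\dim R_j\ge p-2+j$ for some $j$. Since $\dim\mathbb S=p-1$, this $j$ is 1 or 0.

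*Case $j=1$.* The set $R_1$ contains an open subset of $\mathbb S$. By Lemma A2, $f$ and $g$ are polynomials in some $H\in\mathcal A$. By Lemma A1(i), $\deg H$ divides $\deg f$ and $\deg g$. Taking the odd or even part of a representative does not raise its degree, so (N) gives $\deg f\in\{1,3\}$ and $\deg g\in\{2,4\}$. Thus $\deg H=1$, and $f$ and $g$ are axial with a common axis.

*Case $j=0$.* The set $R_0$ contains a connected smooth semialgebraic submanifold of dimension at least $p-2$. On it, $f$ and $g$ take constant values $f_0\ne0$ and $g_0$. By Lemma A1(iii), the square of some prime $m$ divides $f-f_0$ and $g-g_0$. As $\deg(f-f_0)\le3$, we have $\deg m=1$. We may write $m=t-t_0$ with $t=e^\top c$ and $e\in\mathbb S$. Then

$$f-f_0=(t-t_0)^2(\ell+k)$$

for a linear form $\ell$ and a constant $k$. Taking even parts gives

$$-f_0=kt^2-2t_0t\ell+kt_0^2 .$$

At a point with $t=0$ we obtain $kt_0^2=-f_0\ne0$. Hence $t_0\ne0$ and $t(kt-2t_0\ell)=0$. Since $\mathcal A$ is a domain, $\ell=kt/(2t_0)$, so $f$ is axial.

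Because $g$ is even, $(t+t_0)^2$ also divides $g-g_0$. The primes $t-t_0$ and $t+t_0$ are not proportional, and $\deg g\le4$. Thus $g-g_0$ is a constant multiple of $(t^2-t_0^2)^2$, which completes (a).

**Part (b).** By (a), each of the three conditions implies (1), so assume (1). Let $\dim V\ge2$, and let $r$ be the length of the orthogonal projection of $e$ on $V$. On $V\cap\mathbb S$, the variable $t$ ranges over $[-r,r]$. So $V$ is concordant exactly when $P^2$ and $Q$ have a common maximizer on $[0,r]$. Planes realize every $r\in[0,1]$, and lines are always concordant. This proves the first equivalence.

Choose the sign of $e$ so that $P(t)>0$ for small $t>0$. Then $a_1\ge0$.

If $a_1+3a_3\ge0$, then $P$ increases strictly on $[-1,1]$, and $r$ is the only maximizer of $P^2$ on $[0,r]$. Concordance for all $r$ means that $Q$ is non-decreasing on $[0,1]$. Since $Q'(t)=2t(a_2+2a_4t^2)$, this is the monotone case.

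If $a_1+3a_3<0$, then

$$P(t)=\lambda(3t_0^2t-t^3),\qquad\lambda>0,\quad0<t_0<1.\tag{A1}$$

Note that $P(-2t_0)=P(t_0)$. The maximizers of $P^2$ on $[0,r]$ are therefore:

- $\min(r,t_0)$ alone, if $r<2t_0$;
- $t_0$ and $2t_0$, if $r=2t_0$;
- $r$ alone, if $r>2t_0$.

Concordance for $r$ slightly above $t_0$ forces a local maximum of $Q$ at $t_0$. Since $Q$ is not constant, $Q=q_0-\lambda'(t^2-t_0^2)^2$ with $\lambda'>0$. The only maximizer of this function on $[0,r]$ is $\min(r,t_0)$. Hence concordance holds for all $r\le1$ exactly when $2t_0\ge1$. This is the conical case. □

### Appendix A.3. Proof of Theorem 2

We use the Łojasiewicz inequality [19, Corollary 2.6.7]. If $u,v\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $v\le Cu^\theta$ for some $C,\theta>0$. We apply it only in dimensions at most seven.

For a cubic form $F$ and a plane $V$ with orthonormal basis $c,w$, put

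$$\chi(F,V)=\Big|\int_0^{2\pi}F(c\cos s+w\sin s)\exp(3is)\,ds\Big| .$$

This quantity does not depend on the basis, and its square is a polynomial in $F,c,w$. If $F=a_3t^3+a_1t$ on the sphere, then $\chi(F,V)=\pi|a_3|r^3/4$, with $r$ as in Appendix A.2.

For a cubic form $F$, a quartic form $G$, a subspace $L$ and a unit vector $e\in L$, put

$$\omega_L(e)=\max\big\{|F(c)-F(c')|+|G(c)-G(c')|\big\},$$

where the maximum is over unit vectors $c,c'\in L$ with $e^\top c=e^\top c'$. For fixed $L$, this is semialgebraic in $(F,G,e)$. It is continuous because the constraint set moves with $e$ by rotations of $L$.

*Step 1: small dimensions.* Fix $3\le n\le7$ and a subspace $W\subset\mathbb R^n$ of dimension $\min(n,5)$. Let $\mathcal K_n$ be the set of triples $(F,G,e)$ such that:

1. on the unit sphere of $\mathbb R^n$, $\max F=1$, $\min G=0$ and $\max G=1$;
2. these three extrema are attained in $W$, and $\max_V\chi(F,V)$ is attained at a plane contained in $W$;
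3. $e$ minimizes $\omega_W$ among the unit vectors of $W$.

This set is compact and semialgebraic. The discordance $\varepsilon(F,G)$, defined as in (2), is continuous and semialgebraic on it.

Suppose that $\varepsilon(F,G)=0$. By Theorem 1, $F$ and $G$ have a common axis $e_0\in\mathbb R^n$. If $a_3\ne0$, only planes containing $e_0$ maximize $\chi$. If $a_3=0$, the maximizer of $F$ is $e_0$ or $-e_0$. In both cases condition 2 gives $e_0\in W$. Condition 3 then gives $\omega_W(e)=0$, so the restriction of $F$ to the sphere of $W$ is axial about both $e$ and $e_0$.

If $e\ne\pm e_0$, the tangential components of these two vectors are independent at every point outside their span. The gradient of the restriction is a multiple of each component, so it vanishes at those points. They are dense because $\dim W\ge3$. The restriction would then be constant, which is impossible for an odd function with maximum 1.

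Hence $e=\pm e_0$ and $\omega_{\mathbb R^n}(e)=0$. The Łojasiewicz inequality now yields

$$\omega_{\mathbb R^n}(e)\le C\,\varepsilon(F,G)^\theta\quad\text{on }\mathcal K_n.\tag{A2}$$

Since $\varepsilon$ is bounded and $n$ takes five values, one pair $(C,\theta)$ serves for all of them.

*Step 2: arbitrary dimension.* Take $(F,G)=(f_*,g_*)$, extended homogeneously. Choose a subspace $W\subset\mathbb R^p$ of dimension $\min(p,5)$ containing a maximizer of $F$, a minimizer and a maximizer of $G$, and a plane maximizing $\chi$. Let $e$ minimize $\omega_W$.

Any $c,c'\in\mathbb S$ lie, together with $W$, in a subspace of dimension $n=\min(p,7)$. Up to an isometry, the restriction of $(F,G,e)$ to this subspace belongs to $\mathcal K_n$, and its discordance is at most $\varepsilon$. The vector $e$ does not depend on $c,c'$. Therefore (A2) gives $\omega_{\mathbb R^p}(e)\le C\varepsilon^\theta$.

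Finally, fix a unit vector $v\perp e$, and let $P(t)$ and $Q(t)$ be the averages of $F$ and $G$ over the two points $te\pm\sqrt{1-t^2}\,v$. These are polynomials of the form given in (1), and the error in the theorem is at most $\omega_{\mathbb R^p}(e)$. □

### Appendix A.4. Proof of Theorem 3

**Part (a).** For an orthonormal pair $(c,w)$ spanning $V$, write

$$T_0=T(c,c,c),\quad T_1=T(c,c,w),\quad T_2=T(c,w,w),\quad T_3=T(w,w,w).$$

Then $M_V(c,w)=T_0T_1+2T_1T_2+T_2T_3$. If $c$ maximizes $\gamma_1$ on $V$, then $T_1=0$. If $c$ is also an eigenvector of $M_V$, then $T_2T_3=0$. So at least one of the following cases occurs on a set of planes of positive measure.

*Case $T_1=T_2=0$.* Consider

$$\Delta=T_1^2+T_2^2-T_0T_2-T_1T_3,$$

the known invariant that vanishes on orthogonally decomposable binary cubics [22]. It depends only on the plane. Indeed, $2\Delta$ is the difference between the squared norm $T_0^2+3T_1^2+3T_2^2+T_3^2$ of the restricted tensor and the squared norm $(T_0+T_2)^2+(T_1+T_3)^2$ of its trace. The function $\Delta$ is analytic on the connected manifold of planes and vanishes on a set of positive measure. Hence it vanishes everywhere.

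Let $e$ maximize $f$ on $\mathbb S$, and put $a=f(e)>0$. For a pair $(e,w)$, the first and second order conditions give $T_1=0$ and $T_2\le a/2$. Then $\Delta=T_2(T_2-a)=0$ forces $T_2=0$. By polarization, $T(e,v,w)=0$ for all $v,w\perp e$.

Now take orthonormal $v,w\perp e$. For the pair $(e\cos s+v\sin s,\ w)$,

$$\Delta=-a\,s\,T(v,w,w)+O(s^2),$$

so $T(v,w,w)=0$. Thus the restriction of $f$ to the unit sphere of $e^\perp$ has zero gradient. That sphere is connected and $f$ is odd, so the restriction vanishes. We conclude that $f(c)=a(e^\top c)^3$.

*Case $T_1=T_3=0$.* By (D), the set of such pairs has dimension at least $2p-4$. Project it on $w$, which lies in the set $\{f=0\}$ of dimension at most $p-2$. Let

$$\mathcal N=\{w\in\mathbb S:\ f(w)=0,\ T(c,c,w)=0\text{ for all }c\perp w\}.$$

Over $w\notin\mathcal N$, the fiber is the zero set of a nonzero quadratic form on the sphere of $w^\perp$, so it has dimension at most $p-3$. These pairs form a set of dimension at most $2p-5$. The fibers over $\mathcal N$ have dimension $p-2$, and therefore $\dim\mathcal N=p-2$.

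For $w\in\mathcal N$, the function $f$ is invariant under the reflection $\rho_w=I-2ww^\top$. We now generate rotations from these reflections, in the spirit of [23]. Choose a point $w$ on a smooth $(p-2)$-dimensional piece of $\mathcal N$, with tangent space $L\subset w^\perp$. For $v\in L$, take a curve $w(s)$ in $\mathcal N$ with $w(0)=w$ and $w'(0)=v$. Then

$$\frac{d}{ds}\rho_{w(s)}\rho_w\Big|_{s=0}=2(vw^\top-wv^\top).$$

These matrices belong to the Lie algebra of the compact group of orthogonal symmetries of $f$. Together with their commutators, they span the skew-symmetric matrices supported on the hyperplane $L\oplus\mathbb Rw$. So $f$ is invariant under all rotations of this hyperplane. As its dimension is at least two, $f$ is axial about its normal.

**Part (b).** By (a), we may assume that $f$ is axial, with the sign of $e$ chosen as in Appendix A.2. Lines, and subspaces with $r=0$, are trivially exact. Otherwise, take $b_1$ along the projection of $e$ on $V$, and put $\beta=a_1r/3$. Up to permutations, the only entries of $T$ on $V$ that can be nonzero are $T(b_1,b_1,b_1)=P(r)$ and $T(b_1,b_j,b_j)=\beta$ for $j\ge2$. Hence

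$$M_V=\operatorname{diag}\big(P(r)^2+(k-1)\beta^2,\ 2\beta^2,\dots,2\beta^2\big),\qquad P(r)-2\beta=\tfrac13rP'(r).$$

If $P$ is increasing, then $P(r)>0$ and $P(r)\ge2\beta\ge0$. So $b_1$ is a dominant eigenvector. It also maximizes $\gamma_1$, and $V$ is exact.

If $P$ is not monotone, it has the form (A1), and $P(r)=2\beta>0$ at $r=t_0$. For a plane with $r$ slightly above $t_0$, the only dominant unit eigenvectors are still $\pm b_1$. The maximizers of $\gamma_1$, however, have $|t|=t_0<r$. That plane is not exact. □

### Appendix A.5. Proof of Theorem 4

Let $\psi$ be the characteristic function of $U$, and let $c$ be a simultaneous maximizer in a plane $V$. In particular, $c$ maximizes $f$ on $V\cap\mathbb S$. For $s\ne0$ and any real $\tau$, the functions $y^3\pm6s^{-3}\sin(sy+\tau)$ belong to $\mathcal H$. Using both signs and optimizing over $\tau$ gives

$$|\psi(sc)-\psi(sc')|\le\tfrac16|s|^3\,\big(f(c)-f(c')\big),\qquad c'\in V\cap\mathbb S .\tag{A3}$$

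As $c'\to c$, the right side is of second order in the angle between the two vectors. So, for a unit vector $w\in V$ orthogonal to $c$,

$$E\big[(w^\top U)\exp(is\,c^\top U)\big]=0\qquad\text{for all }s .\tag{A4}$$

By uniqueness of Fourier transforms, $E(w^\top U\mid c^\top U)=0$. Thus $E[(c^\top U)^3\,w^\top U]=0$, and $g$ is stationary at $c$ along the circle. Theorem 1(a) gives a common axis $e_0$. Choose its sign as in Appendix A.2, and write $t=e_0^\top c$.

Suppose that $P$ is not monotone, so that (A1) holds. In a plane with $r$ slightly above $t_0$, the vector $c$ has $t=t_0$, while $e_0^\top w\ne0$. Stationarity of $g$ gives $Q'(t_0)=0$. Hence $Q=q_0+a_4(t^2-t_0^2)^2$, where $a_4\ne0$ by (N).

If $2t_0\ge1$, every direction with $t=t_0$ maximizes $f$ on $\mathbb S$, contrary to uniqueness. So $2t_0<1$, and there is a plane with $r=2t_0$. On it, $f$ is maximal both at $t=t_0$ and at $t=-2t_0$. By (A3), the corresponding projections have the same law. This contradicts $Q(t_0)\ne Q(-2t_0)$.

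Therefore $P$ is strictly increasing and $e_0=e$. Take any $c\in\mathbb S$ with $e^\top c>0$ and any unit vector $w$ orthogonal to $c$ and $e$. Then $c$ is the only maximizer of $f$ in the plane spanned by $c$ and $w$, so (A4) applies. This means that the derivative of $\psi$ at $x$ vanishes in every direction orthogonal to $x$ and $e$, whenever $e^\top x\ne0$.

The sets on which $|x|$ and $e^\top x$ are both fixed are connected, since $p\ge3$. Hence $\psi$ is constant on each of them when $e^\top x\neq0$, and by continuity also when $e^\top x=0$. This is the asserted invariance. The last sentence of the theorem follows from the crossing property recalled in Section 3.4. □

### Appendix A.6. Proof of Corollary 1

Write $U=Y+Z$, where $Z$ is centered normal and independent of $Y$, and $Y$ is centered with $K$ affinely independent atoms. The atoms span a subspace $L$ of dimension $d=K-1$, with $2\le d<p$. The functions $f$ and $g$ are the third and fourth cumulants of $c^\top Y$. Fix a unit vector $z\perp L$. By Theorems 1 and 3, it suffices to show that $g$ is not constant and that $f$ is not axial; the latter also gives $f\not\equiv0$.

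Since $g(z)=0$, a constant $g$ would vanish identically. Then $Y$ would have the second and fourth moments of a nondegenerate normal vector on $L$. In coordinates on $L$, the functions $1$ and $Y_iY_j$, $i\le j$, would have a nonsingular Gram matrix. This is impossible, because there are $1+d(d+1)/2>K$ such functions and only $K$ atoms.

Suppose now that $f=P(e^\top c)$. We have $f(c)=O(|c-z|^3)$ as $c\to z$. If $z\ne\pm e$, then $P$ has a triple zero at $e^\top z$. If $z=\pm e$, then $P$ has double zeros at $\pm1$. As $P$ is odd and of degree at most three, in both cases $P=a_3t^3$, possibly with $a_3=0$.

Choose a nonzero $x\in L$ orthogonal to $e$, and put $W=x^\top Y$. Then

$$E[W(u^\top Y)(v^\top Y)]=T(x,u,v)=0\qquad\text{for all }u,v .$$

Every function on the atoms is affine in $Y$. So $W\,u^\top Y$, being uncorrelated with $Y$, is constant for each $u$. Taking $u=x$ shows that $W^2$ is a positive constant. Then every $u^\top Y$ is a multiple of $1/W$, and hence of $W$. This contradicts $d\ge2$. □
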